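# Linear convergence of the inexact spectral bundle method with one eigenvector per iteration, under quadratic growth and a rank condition

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chua and Lin showed that their inexact proximal bundle method is asymptotically $\delta$-optimal when the oracle errors are at most $\delta$. We prove rates for this method over symmetric cones, with a single approximate eigenvector per iteration. We assume that the model retains its directions according to their Ritz values, and that it may retain as many directions as the multiplicity of the largest eigenvalue at the solutions. For a sufficiently accurate oracle, accuracy $\delta+\varepsilon$ is then reached in $O(1/\varepsilon)$ iterations if the solution set is nonempty and bounded, and in $O(\log(1/\varepsilon))$ iterations if quadratic growth also holds. Null steps are counted, and strict complementarity is not required. An example shows that retaining one direction fewer can destroy the linear rate.

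## 1. INTRODUCTION

Let $\mathbb E$ be a Euclidean space, and let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, trace inner product and cone of squares $\mathbb K$. We study the problem

$$\text{(Min)}\qquad f_\star=\min_{x\in\mathbb E}f(x),\qquad f(x)=h(x)+\lambda_1(Z(x)),$$

where $h$ is closed proper convex, $Z:\mathbb E\to\mathbb V$ is affine, and $\lambda_1\ge\dots\ge\lambda_r$ denote eigenvalues. Equivalently, $f=\max_{w\in\mathcal W}f_w$, where

$$f_w(x)=h(x)+\langle Z(x),w\rangle,\qquad \mathcal W=\{w\in\mathbb K:\operatorname{tr}w=1\}.$$

We suppose that the solution set $\mathcal O$ is nonempty. Fix a starting point $x^0\in\operatorname{dom}h$ and an integer $1\le\ell<r$, the number of directions that the method retains. We use two assumptions.

**(B1)** There are $\gamma\in[1,2]$ and $R,\Lambda_0>0$ such that, whenever $f(x)\le f(x^0)+1$,
$$\operatorname{dist}(x,\mathcal O)^2\le R\,(f(x)-f_\star)^{2-\gamma}\quad\text{and}\quad\lambda_1(Z(x))-\lambda_r(Z(x))\le\Lambda_0 .$$

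**(B2)** There are $\Gamma,\rho>0$ such that $\lambda_1(Z(x))-\lambda_{\ell+1}(Z(x))\ge2\Gamma$ whenever $f(x)\le f_\star+\rho$.

If $\mathcal O$ is bounded, the sublevel sets of $f$ are compact. Then B1 holds with $\gamma=2$, and B2 says exactly that $\lambda_1(Z(x))$ has multiplicity at most $\ell$ at every solution. The case $\gamma=1$ is quadratic growth.

### 1.1. Convex conic programming

Chua and Lin [3] reduce convex conic programs with bounded feasible regions to the minimization of a sup-function. For a symmetric cone and feasible points of constant trace, their reduction has the form (Min). This covers convex quadratic programs over second-order cones, semidefinite cones and their products. Section 3 verifies B1 and B2 for such programs.

### 1.2. The spectral bundle method

The spectral bundle method of Helmberg and Rendl [11] replaces $\mathcal W$ by the convex hull of a low-rank face and an aggregate, and adds a new eigenvector at each iteration. Chua and Lin extend this model to symmetric cones and combine it with Kiwiel's treatment of inexact oracles [14]. Their main theorem [3, Theorem 2.3], valid for general sup-functions, states that the stability centers satisfy $\limsup f(\hat x^k)\le f_\star+\delta$. It gives no rate.

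The closest results on rates are due to Ding and Grimmer [5], who treat linear semidefinite programs with exact eigenvectors; see also [15]. From the general theory of bundle methods [13, 4], they obtain $O(\varepsilon^{-3})$ iterations for every bundle size, and $O(\varepsilon^{-1})$ under strict complementarity. They also prove linear convergence under strict complementarity, for a suitable weight and a descent parameter at most $1/2$. For this, *each iteration* must compute at least as many eigenvectors as the largest nullity of an optimal dual slack.

That block of eigenvectors makes every model accurate to second order, a property also used in [17]. A model that receives only one new eigenvector need not have it.

Linear rates are known in two neighboring settings. Lin and Zhang [16] treat bundle methods for piecewise smooth functions. Garber [7, 8] treats smooth minimization over the spectrahedron, using Frank–Wolfe-type methods with rank-one computations and additional away and pairwise steps.

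### 1.3. Contributions and organization

We show that it suffices to *retain* $\ell$ directions, without recomputing them. The table compares numbers of iterations for an exact oracle that returns one eigenvector.

| Hypothesis | Any bundle size [4, 5] | Here, under B2 |
|---|---|---|
| bounded solution set | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-1})$ |
| and quadratic growth | $O(\varepsilon^{-1})$ | $O(\log(1/\varepsilon))$ |

Theorem 2.1 proves these bounds for every symmetric cone, initial weight and descent parameter, and it allows persistent oracle errors. For the Ritz-type oracle of [3], under quadratic growth and B2, it gives the following sharpening of [3, Theorem 2.3]: for fixed $\eta>0$ and small $\delta$, accuracy $(1+\eta)\delta$ is reached in $O(\log(1/\delta))$ iterations.

The model of [3, 11] is covered once ties in its updating rule are broken by Ritz values. We keep the metrics within fixed bounds, and we claim no rates for general sets $\mathcal W$.

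The main tool is a log-determinant that decreases whenever a null step updates the model and changes little when the trial point moves. Determinant potentials are familiar from quasi-Newton methods [1] and online learning [2]. Retaining the leading Ritz vectors is the thick restart of eigenvalue solvers [19], and Ritz values are used for bundle selection in [10]. The estimates in Section 2.4.1 adapt standard arguments from [13, 14, 4].

Section 2 contains the algorithm and its analysis. Section 3 applies the result to quadratic symmetric cone programs and examines the rank condition. Section 4 concludes, and Appendix A collects the Jordan-algebraic facts.

### 1.4. Notations and terminology

We follow [6]. We write $v\preceq v'$ if $v'-v\in\mathbb K$, and $|v|=\max_i|\lambda_i(v)|$. Fix $L>0$ with $|Z(x)-Z(x')|\le L\|x-x'\|$ for all $x,x'$.

The quadratic representation of $y$ is $P_y$. An idempotent $c$ has rank $\operatorname{rk}c$ and determines the Peirce decomposition $v=v_1+v_{1/2}+v_0$, where $v_1=P_cv$ lies in the subalgebra $\mathbb V(c,1)$. We put $\mathcal W(c)=\mathcal W\cap\mathbb V(c,1)$, and $D_c(y)$ denotes the determinant of $P_cy$ in $\mathbb V(c,1)$.

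For symmetric matrices, $c$ is an orthogonal projector and $P_cv=cvc$. The eigenvalues of $P_cv$ in $\mathbb V(c,1)$ are then the Ritz values of $v$.

## 2. AN INEXACT SPECTRAL BUNDLE METHOD AND ITS CONVERGENCE ANALYSIS

### 2.1. The oracle and the trial points

Let $0\le\delta\le1$. At a point $x$, the oracle returns a primitive idempotent $u$ such that

$$\lambda_{ap}:=\langle Z(x),u\rangle\ge\lambda_1(Z(x))-\delta .$$

We call the oracle *Ritz-type* if also $\|Z(x)\circ u-\lambda_{ap}u\|\le\delta$. The routine of [3, Section 3.1] has both properties.

Write $Z=Z(x)$ and $S=\lambda_{ap}e-Z$. Since $\langle S,u\rangle=0$, every oracle satisfies

$$\langle S^2,u\rangle\le\langle(\lambda_1(Z)e-Z)^2,u\rangle\le(\lambda_1(Z)-\lambda_r(Z))\,\delta.\tag{2.1}$$

In the Peirce decomposition with respect to $u$ we have $S_1=0$ and $S\circ u=\frac12S_{1/2}$. By Lemma A.1(5), a Ritz-type oracle therefore satisfies

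$$\langle S^2,u\rangle=2\|S\circ u\|^2\le2\delta^2.\tag{2.2}$$

Iteration $k$ has a center $\hat x^k$ with oracle value $\hat f^k$, a compact convex set $\widehat{\mathcal W}^k\subseteq\mathcal W$, and a positive definite operator $\mathcal H_k=\nu_k\mathcal M_k$. It computes a saddle point $(x^{k+1},w^{k+1})$ of

$$v_k=\min_x\max_{w\in\widehat{\mathcal W}^k}\Big\{f_w(x)+\tfrac12\|x-\hat x^k\|_{\mathcal H_k}^2\Big\}.\tag{2.3}$$

A saddle point exists by strong convexity and compactness [18, Theorem 37.6]. Define

$$g^k=\mathcal H_k(\hat x^k-x^{k+1}),\qquad q_k=\|x^{k+1}-\hat x^k\|^2_{\mathcal H_k},$$
$$\vartheta^k=\hat f^k-f_{w^{k+1}}(x^{k+1}),\qquad\tau^k=\vartheta^k-q_k,\qquad F_k=\hat f^k-f_\star .$$

Since $g^k\in\partial f_{w^{k+1}}(x^{k+1})$, we have $f(x)\ge\hat f^k-\tau^k+\langle g^k,x-\hat x^k\rangle$ for all $x$. Taking $x=\hat x^k$ and then $x\in\mathcal O$ gives

$$\tau^k\ge-\delta,\qquad F_k\le\tau^k+\|g^k\|\operatorname{dist}(\hat x^k,\mathcal O).\tag{2.4}$$

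### 2.2. The updating rule

The model contains a face $\mathcal W(c_k)$, which is updated by two operations.

*Insertion.* Let $c$ be an idempotent and $u$ a primitive idempotent, and put $s=\langle e-c,u\rangle$. Define $c\vee u=c$ if $s=0$, and $c\vee u=c+s^{-1}P_{e-c}u$ otherwise. This is the orthonormalization of [3, Algorithm 3.1]. By Lemma A.1(2), $c\vee u$ is an idempotent and $u\in\mathcal W(c\vee u)$.

*Pruning with respect to $Z\in\mathbb V$.* If $\operatorname{rk}c\le\ell$, put $\operatorname{pr}(c)=c$. If $\operatorname{rk}c=\ell+1$, take a spectral decomposition of $P_cZ$ in $\mathbb V(c,1)$ and a member $a$ of its Jordan frame that belongs to the smallest eigenvalue. Put $\operatorname{pr}(c)=c-a$.

Let $u^{k+1}$ be the oracle's answer at $x^{k+1}$, and prune with respect to $Z(x^{k+1})$. One of the following rules is used throughout a run.

- **Rule I:** $c_{k+1}=\operatorname{pr}(c_k)\vee u^{k+1}$. The rank is at most $\ell+1$.
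- **Rule II:** $c_{k+1}=\operatorname{pr}(c_k\vee u^{k+1})$. The rank is at most $\ell$.

### 2.3. The algorithm

**Algorithm 2.1.** *Input:* $x^0$, $m_L\in(0,1)$, $\kappa>0$, $\alpha_1>1$, $\nu_0>0$ and $\chi\ge1$. All metrics are self-adjoint and satisfy $\mathcal I\preceq\mathcal M_k\preceq\chi\mathcal I$.

1. **(Initialization)** Call the oracle at $\hat x^0=x^0$ to get $u^0$. Set $\hat f^0=f_{u^0}(x^0)$, $c_0=u^0$, $\widehat{\mathcal W}^0=\{u^0\}$ and $k=0$. Choose $\mathcal M_0$.
2. **(Trial point)** Solve (2.3).
3. **(Stopping criterion)** If $g^k=0$ and $\tau^k\le0$, stop.
4. **(Weight correction)** If $\vartheta^k<-\kappa\tau^k$, divide $\nu_k$ by $\alpha_1$ and return to Step 2.
5. **(Descent step)** Call the oracle at $x^{k+1}$ to get $u^{k+1}$ and $\lambda_{ap}^{k+1}$. If $f_{u^{k+1}}(x^{k+1})\le\hat f^k-m_L\vartheta^k$, set $\hat x^{k+1}=x^{k+1}$ and $\hat f^{k+1}=f_{u^{k+1}}(x^{k+1})$, and choose any $\mathcal M_{k+1}$.
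6. **(Null step)** Otherwise keep the center and its value, and choose $\mathcal M_{k+1}\succeq\mathcal M_k$.
7. **(Model)** Compute $c_{k+1}$ and choose a compact convex set $\widehat{\mathcal W}^{k+1}$ with
$$\mathcal W(c_{k+1})\cup\{w^{k+1},u^{k+1}\}\subseteq\widehat{\mathcal W}^{k+1}\subseteq\mathcal W .$$
8. Set $\nu_{k+1}=\nu_k$, increase $k$, and go to Step 2.

*Remark 2.1.* This is Algorithm 2.1 of [3], with the weight changed only by Step 4. Other bounded changes of the weight can be absorbed in $\mathcal M_k$. The metrics need not be monotone or convergent along descent steps.

*Remark 2.2.* Rule I is realized by the update in [3, Section 3.2]. There $w^{k+1}=v^\star+\xi^\star\bar w_k$, where $\bar w_k$ is the aggregate and $v^\star\in\mathbb K\cap\mathbb V(c_k,1)$. The leading members of a Jordan frame of $v^\star$ are retained.

Now $v^\star$ maximizes $\langle Z(x^{k+1}),\cdot\rangle$ among the elements of $\mathbb K\cap\mathbb V(c_k,1)$ with the same trace. It is therefore supported in the top eigenspace of $P_{c_k}Z(x^{k+1})$, and some Jordan frame lists the eigenvalues of both elements in nonincreasing order. Retaining the first $\min\{\ell,\operatorname{rk}c_k\}$ members of that frame is pruning.

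### 2.4. Convergence analysis

We assume B1 throughout this subsection and fix $\sigma>0$. Iteration $k$ is called *regular* if $F_k\ge0$ and $\delta\le\sigma F_k^\gamma$. When Step 4 is passed, we have $\vartheta^k\ge-\kappa(\vartheta^k-q_k)$, that is,

$$0\le q_k\le(1+1/\kappa)\,\vartheta^k.\tag{2.5}$$

Hence $F_k$ is nonincreasing, and the regular iterations form an initial segment. If $\delta=0$, all iterations are regular.

A *constant* is a positive number depending only on $L$, $\ell$, $\sigma$, $f(x^0)-f_\star$, the numbers in B1 and B2, and the scalar parameters of the algorithm. In particular, it does not depend on $\delta$, and it has no further dependence on $r$ or $\dim\mathbb E$. The letter $C$ denotes a constant that may change between occurrences. For a completed iteration, all quantities refer to its last pass through Step 2.

#### 2.4.1. A merit function

The next three lemmas use only the inclusions $w^{k+1},u^{k+1}\in\widehat{\mathcal W}^{k+1}$, and they do not use B2. Put $G_k=\hat f^k+\delta-v_k=\tau^k+\delta+q_k/2$. By (2.4),

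$$q_k/2\le G_k\le\vartheta^k+\delta,\qquad\vartheta^k\le2G_k.\tag{2.6}$$

**Lemma 2.1.** *There are constants $\underline\nu$, $J$ and $\Lambda$ with the following properties.*

1. *During the regular iterations, $\nu_k\ge\underline\nu$ and at most $J$ weight corrections occur in total. The algorithm does not stop while $F_k>0$.*
2. *Every completed regular iteration satisfies $F_k^\gamma+\delta\le C\vartheta^k$, $G_k\le C$ and $\lambda_1(Z(x^{k+1}))-\lambda_r(Z(x^{k+1}))\le\Lambda$.*

*Proof.* All centers satisfy $f(\hat x^k)\le\hat f^0+\delta\le f(x^0)+1$. At a regular iteration, $f(\hat x^k)-f_\star\le F_k+\delta\le CF_k$. Thus B1 gives $\operatorname{dist}(\hat x^k,\mathcal O)^2\le R'F_k^{2-\gamma}$ for a constant $R'$. Since $\|g^k\|^2\le\chi\nu_kq_k$, it follows from (2.4) that, at every pass through Step 2,

$$F_k\le\tau^k+\big(\chi R'\nu_kq_kF_k^{2-\gamma}\big)^{1/2}.\tag{2.7}$$

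A correction requires $q_k<-(1+\kappa)\tau^k$. Then $\tau^k<0$ and $q_k<(1+\kappa)\delta\le(1+\kappa)\sigma F_k^\gamma$, so $F_k>0$. By (2.7), the weight before the correction exceeds $1/(\chi R'(1+\kappa)\sigma)$. Weights never increase, so we obtain $\underline\nu$ and $J$. Stopping implies $F_k\le0$ by (2.4).

At a completed iteration, (2.5) and (2.7) show that either $F_k\le2\vartheta^k$ or $F_k^\gamma\le4\chi R'\nu_0(1+1/\kappa)\vartheta^k$. As $F_k\le f(x^0)-f_\star$ and $\delta\le\sigma F_k^\gamma$, the first bound in (2) follows.

For all $x$ and $w\in\mathcal W$, B1 gives $f_w(x)\ge f_\star-\Lambda_0-2L\|x-\hat x^k\|$. Hence $v_k\ge f_\star-\Lambda_0-2L^2/\underline\nu$, and $G_k\le C$. By (2.6), $\|x^{k+1}-\hat x^k\|\le C$, which gives $\Lambda$. $\square$

Divide the completed regular iterations into at most $J+1$ *blocks*, starting a new block at each iteration in which a correction occurs.

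**Lemma 2.2.** *There are constants $B\ge1$ and $\theta_1$ such that $T_k:=G_k+BF_k$ satisfies*

$$T_k\le C,\qquad\vartheta^k\ge\theta_1T_k^\gamma\tag{2.8}$$

*at every completed regular iteration. If $k$ and $k+1$ lie in the same block, then*

$$T_k-T_{k+1}\ge\frac{\underline\nu}2\|x^{k+2}-x^{k+1}\|^2+\begin{cases}\vartheta^k&\text{if $k$ is a descent step,}\\0&\text{if $k$ is a null step.}\end{cases}\tag{2.9}$$

*When $\delta=0$, $B$ can be chosen to depend only on $m_L$, $\kappa$ and $\chi$.*

*Proof.* After a null step, $w^{k+1}\in\widehat{\mathcal W}^{k+1}$ and $\mathcal H_{k+1}\succeq\mathcal H_k$. Strong convexity gives

$$v_{k+1}\ge f_{w^{k+1}}(x^{k+2})+\tfrac12\|x^{k+2}-\hat x^k\|^2_{\mathcal H_k}\ge v_k+\tfrac{\underline\nu}2\|x^{k+2}-x^{k+1}\|^2 .$$

This is (2.9), for any $B$.

After a descent step, the new model dominates the affine function $\hat f^k-\vartheta^k+\langle g^k,\cdot-x^{k+1}\rangle$. Thus $v_{k+1}\ge\hat f^k-\vartheta^k-\|g^k\|^2/(2\nu_k)$. By (2.5) and Lemma 2.1,

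$$G_{k+1}\le\vartheta^k+\chi q_k/2+\delta\le C_1\vartheta^k$$

for a constant $C_1$. If $\delta=0$, we may take $C_1=1+\chi(1+1/\kappa)/2$. Put $B=(2C_1+1)/m_L$. Then

$$T_k-T_{k+1}\ge Bm_L\vartheta^k-G_{k+1}\ge\vartheta^k+G_{k+1}.$$

Since $\hat x^{k+1}=x^{k+1}$, (2.6) gives $G_{k+1}\ge\frac{\underline\nu}2\|x^{k+2}-x^{k+1}\|^2$. This proves (2.9).

Finally, $G_k$, $F_k$ and $\vartheta^k$ are bounded, and so $T_k\le\vartheta^k+\delta+BF_k\le C(\vartheta^k)^{1/\gamma}$. $\square$

Put $S_k=\lambda_{ap}^{k+1}e-Z(x^{k+1})$.

**Lemma 2.3.** *At a null step,*

$$\langle S_k,w\rangle>(1-m_L)\vartheta^k\qquad\text{for all }w\in\widehat{\mathcal W}^k.\tag{2.10}$$

*Moreover, there is a constant $\theta_2$ such that, if $k-1,k,k+1$ lie in one block and $2\delta\le(1-m_L)\vartheta^k$, then*

$$T_{k-1}-T_{k+1}\ge\theta_2(\vartheta^k)^2.\tag{2.11}$$

*Proof.* For $w\in\widehat{\mathcal W}^k$ we have $f_w(x^{k+1})\le\hat f^k-\vartheta^k$. At a null step, $f_{u^{k+1}}(x^{k+1})>\hat f^k-m_L\vartheta^k$. Subtraction gives (2.10).

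Taking $w=u^k$ in (2.10), we get

$$(1-m_L)\vartheta^k<\lambda_1(Z(x^{k+1}))-\langle Z(x^{k+1}),u^k\rangle\le\delta+2L\|x^{k+1}-x^k\|.$$

So for a null step, (2.11) follows from (2.9) at index $k-1$. For a descent step it follows from (2.9) at index $k$, because $\vartheta^k\le C$. $\square$

Inequalities (2.8) and (2.11) yield the classical bounds in the table of Section 1.3. The improvement comes from the retained face.

#### 2.4.2. A determinant potential

From now on we also assume B2, and we enlarge $\Lambda$ so that $\Lambda\ge\Gamma$. For an idempotent $c$ of rank at most $\ell+1$, an element $S\in\mathbb V$ and a scale $\zeta>0$, define

$$\Phi(c,S,\zeta)=\log D_c\Big(e+\frac{S^2}\zeta\Big)+(\ell+1-\operatorname{rk}c)\log\Big(1+\frac{\Gamma^2}\zeta\Big).$$

If $|S|\le\Lambda$, then

$$0\le\Phi(c,S,\zeta)\le(\ell+1)\log(1+\Lambda^2/\zeta).\tag{2.12}$$

The next lemma shows that a model error of order $\zeta$ lowers $\Phi$ by a fixed amount. To undo this gain, $S$ must move by the much larger order $\sqrt\zeta$.

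**Lemma 2.4.**

1. *(Motion) If $0<\zeta'\le\zeta$, then*
$$\Phi(c,S',\zeta')\le\Phi(c,S,\zeta)+(\ell+1)\Big(\frac{2|S'-S|}{\sqrt\zeta}+\log\frac\zeta{\zeta'}\Big).$$
2. *(Pruning) If $S=\lambda e-Z$ and $\lambda-\lambda_{\ell+1}(Z)\ge\Gamma$, then pruning with respect to $Z$ does not increase $\Phi(\cdot,S,\zeta)$.*
3. *(Insertion) Let $1\le\operatorname{rk}c\le\ell$ and $|S|\le\Lambda$, and let $u$ be a primitive idempotent. Then*
$$\Phi(c\vee u,S,\zeta)-\Phi(c,S,\zeta)\le2\log(\Lambda/\Gamma).$$
4. *(Gain) The difference in (3) is at most $-2$ if, in addition, for some $\mu>0$,*
$$\langle S,u\rangle=0,\qquad\langle S^2,u\rangle\le\zeta\le\frac{\mu\Gamma^2}{64\Lambda},\qquad\langle S,w\rangle\ge\mu\quad\text{for all }w\in\mathcal W(c).$$

*Proof.* (1) Put $E=S'-S$ and $t=|E|/\sqrt\zeta$. If $t>0$, then $(\sqrt t\,S-E/\sqrt t)^2\succeq0$ gives $S'^2\preceq(1+t)S^2+(1+1/t)E^2$. As $E^2\preceq t^2\zeta e$, we obtain

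$$e+S'^2/\zeta\preceq(1+t)^2(e+S^2/\zeta).$$

This also holds for $t=0$. Next, $e+S'^2/\zeta'\preceq(\zeta/\zeta')(e+S'^2/\zeta)$, and the same bound holds for the scalar $1+\Gamma^2/\zeta'$. Apply $P_c$ and take determinants.

(2) Suppose that $a$ is removed from $c$. By interlacing, $a$ belongs to an eigenvalue of $P_cS$ that is at least $\lambda-\lambda_{\ell+1}(Z)\ge\Gamma$. By Lemma A.1(5),

$$y:=P_c(e+S^2/\zeta)\succeq c+(P_cS)^2/\zeta .$$

Taking inverses in $\mathbb V(c,1)$ gives $\langle y^{-1},a\rangle\le(1+\Gamma^2/\zeta)^{-1}$. By Lemma A.1(3), pruning multiplies the determinant by $\langle y^{-1},a\rangle$. This offsets the increase in the second term of $\Phi$.

(3) Put $s=\langle e-c,u\rangle$. Nothing changes if $s=0$. Otherwise write $c\vee u=c+a$, and let $y=P_{c+a}(e+S^2/\zeta)$. Lemma A.1(3), applied in $\mathbb V(c+a,1)$, gives

$$\Phi(c\vee u,S,\zeta)-\Phi(c,S,\zeta)=-\log\big[\langle y^{-1},a\rangle(1+\Gamma^2/\zeta)\big].\tag{2.13}$$

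The claim follows from $\langle y^{-1},a\rangle\ge(1+\Lambda^2/\zeta)^{-1}$.

(4) We first show that

$$s\ge\mu/(4\Lambda).\tag{2.14}$$

This is clear if $s=1$, since $\mu\le\Lambda$. If $s<1$, Lemma A.1(2) applied to $e-c$ shows that $z=P_cu/(1-s)$ is a primitive idempotent in $\mathcal W(c)$ with $\langle z,u\rangle=1-s$.

Take Peirce decompositions with respect to $u$. We have $S_1=0$ and $S_0\preceq\Lambda(e-u)$. Lemma A.1(5) gives $\|S_{1/2}\|^2\le2\zeta$ and $\|z_{1/2}\|^2=2s(1-s)$. Therefore

$$\mu\le\langle S,z\rangle\le\Lambda s+2\sqrt{\zeta s}\le2\Lambda s+\zeta/\Lambda\le2\Lambda s+\mu/2,$$

which proves (2.14).

In particular $s>0$, so (2.13) applies. Since $u\in\mathbb V(c+a,1)$, we have $\langle y,u\rangle=1+\langle S^2,u\rangle/\zeta\le2$. Parts (4) and (2) of Lemma A.1 now give

$$\langle y^{-1},a\rangle\ge\frac{\langle u,a\rangle}{\langle y,u\rangle}\ge\frac s2\ge\frac\mu{8\Lambda}.$$

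The bracket in (2.13) is thus at least $\mu\Gamma^2/(8\Lambda\zeta)\ge8$, and $\log8>2$. $\square$

#### 2.4.3. The rate of convergence

Define

$$N_\gamma(\varepsilon)=\begin{cases}\log(1/\varepsilon),&\gamma=1,\\ \varepsilon^{1-\gamma},&1<\gamma\le2,\end{cases}\qquad\qquad\theta_3=\frac{(1-m_L)\theta_1\Gamma^2}{64\Lambda}.$$

**Proposition 2.1.** *There is a constant $\varepsilon_0\le1/2$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$, that $\delta\le\sigma\varepsilon^\gamma$, and that*

$$\langle S_k^2,u^{k+1}\rangle\le\theta_3\varepsilon^\gamma\tag{2.15}$$

*at all completed regular iterations. Then at most $CN_\gamma(\varepsilon)$ of these iterations have $T_k>\varepsilon$.*

*Proof.* It suffices to count within one block, where $T_k$ is nonincreasing.

We have $f(\hat x^k)-f_\star\le T_k+\delta$ and $\|x^{k+1}-\hat x^k\|^2\le2T_k/\underline\nu$. Choose a constant $T_*\le\min\{1,\rho/2\}$ with $2L\sqrt{2T_*/\underline\nu}\le\Gamma/2$. Take $\varepsilon_0$ so small that $\delta\le\frac12\min\{\rho,\Gamma,(1-m_L)\theta_1T_*^\gamma\}$. Then B2 gives

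$$\lambda_{ap}^{k+1}-\lambda_{\ell+1}(Z(x^{k+1}))\ge\Gamma\qquad\text{whenever }T_k\le T_*.\tag{2.16}$$

By (2.8) and (2.11), at most $C$ indices of the block have $T_k>T_*$.

Let $k_0,\dots,k_1$ be the indices of the block with $\varepsilon<T_k\le T_*$, if there are any. Put

$$\zeta_k=\theta_3T_k^\gamma,\qquad\Phi_k=\Phi(c_k,S_k,\zeta_k).$$

Lemma 2.1 gives $|S_k|\le\Lambda$. For $k_0\le k<k_1$, we estimate $\Phi_{k+1}-\Phi_k$ in two stages.

*First replace $c_k$ by $c_{k+1}$.* By (2.16) and Lemma 2.4(2), pruning does not increase the potential. Under either rule, insertion is applied to an idempotent $c$ with $1\le\operatorname{rk}c\le\ell$ and $\mathcal W(c)\subseteq\widehat{\mathcal W}^k$.

At a null step, (2.8), (2.10) and (2.15) allow us to apply Lemma 2.4(4) with $\mu=(1-m_L)\theta_1T_k^\gamma$. At a descent step we apply Lemma 2.4(3), and note that $T_k-T_{k+1}\ge\theta_1T_k^\gamma$. In both cases,

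$$\Phi(c_{k+1},S_k,\zeta_k)-\Phi_k\le-2+\frac{2+2\log(\Lambda/\Gamma)}{\theta_1}\cdot\frac{T_k-T_{k+1}}{T_k^\gamma}.$$

*Then replace $(S_k,\zeta_k)$ by $(S_{k+1},\zeta_{k+1})$.* We have $|S_{k+1}-S_k|\le2L\|x^{k+2}-x^{k+1}\|+\delta$. After decreasing $\varepsilon_0$,

$$\frac{2(\ell+1)\delta}{\sqrt{\zeta_k}}\le\frac{2(\ell+1)\sigma\varepsilon^{\gamma/2}}{\sqrt{\theta_3}}\le\frac12 .$$

By the inequality $t\le\frac12+\frac12t^2$ and (2.9),

$$\frac{4(\ell+1)L\|x^{k+2}-x^{k+1}\|}{\sqrt{\zeta_k}}\le\frac12+\frac{16(\ell+1)^2L^2}{\underline\nu\,\theta_3}\cdot\frac{T_k-T_{k+1}}{T_k^\gamma}.$$

Insert these bounds into Lemma 2.4(1) and add the two stages. The result is

$$\Phi_{k+1}-\Phi_k\le-1+C\,\frac{T_k-T_{k+1}}{T_k^\gamma}+(\ell+1)\gamma\log\frac{T_k}{T_{k+1}}.$$

Summing over $k$ and using (2.12), we obtain

$$k_1-k_0\le(\ell+1)\log\Big(1+\frac{\Lambda^2}{\theta_3\varepsilon^\gamma}\Big)+C\int_\varepsilon^1\frac{dt}{t^\gamma}+(\ell+1)\gamma\log\frac1\varepsilon\le CN_\gamma(\varepsilon).\qquad\square$$

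We can now prove the main result.

**Theorem 2.1.** *Suppose that B1 and B2 hold, and run Algorithm 2.1 with Rule I or Rule II.*

1. *There are constants $\varepsilon_0,\theta_0,C$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\delta\le\theta_0\varepsilon^\gamma$, then after at most $CN_\gamma(\varepsilon)$ oracle calls and subproblem solutions, the current center and all later centers satisfy*
$$f(\hat x^k)\le f_\star+\delta+\varepsilon .$$
2. *For a Ritz-type oracle, the same holds under the condition $\delta\le\sigma\varepsilon^\gamma$ for any prescribed $\sigma>0$, with $\varepsilon_0$ and $C$ depending on $\sigma$. In particular, let $\gamma=1$ and $\eta>0$. Then for all sufficiently small $\delta>0$, accuracy $(1+\eta)\delta$ is reached within $C_\eta\log(1/\delta)$ iterations.*
3. *If $\delta=0$ and $0<\varepsilon\le\varepsilon_0$, then also $\|g^k\|^2+\tau^k\le C\varepsilon$ at every completed iteration $k\ge CN_\gamma(\varepsilon)$.*

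*Proof.* For (1), take $\sigma=1$ and $\theta_0=\min\{1,\theta_3/\Lambda\}$. Then (2.15) follows from (2.1) and Lemma 2.1. For (2), inequality (2.2) bounds the left side of (2.15) by $2\sigma^2\varepsilon^{2\gamma}$, which suffices when $\varepsilon_0$ is small.

In both cases, an iteration with $F_k>\varepsilon$ is regular. By Lemma 2.1 it is completed, and all such iterations together involve at most $J$ corrections. Such an iteration also has $T_k\ge F_k>\varepsilon$, so Proposition 2.1 bounds their number. Afterwards $f(\hat x^k)\le\hat f^k+\delta\le f_\star+\varepsilon+\delta$. For the last assertion of (2), take $\varepsilon=\eta\delta$ and $\sigma=1/\eta$.

If $\delta=0$, there is a single block, so $T_k\le\varepsilon$ for $k\ge CN_\gamma(\varepsilon)$. Statement (3) follows from $\tau^k\le T_k$ and $\|g^k\|^2\le2\chi\nu_0T_k$. $\square$

*Remark 2.3.* For $1<\gamma<2$, the exponent cannot be improved. Take $\mathbb E=\mathbb R$, a constant $Z$ satisfying B2, and $h(x)=|x|^{2/(2-\gamma)}$. With $\delta=0$ and $\mathcal H_k=\mathcal I$, the algorithm is the exact proximal point method. From $x^0\ne0$, its error on this function is of order $k^{-1/(\gamma-1)}$.

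## 3. APPLICATION TO CONVEX QUADRATIC SYMMETRIC CONE PROGRAMMING

### 3.1. Verification of the assumptions

Consider

$$\text{(P)}\qquad\min\Big\{\tfrac12\langle w,\mathcal Qw\rangle+\langle\hat s,w\rangle:\ \mathcal Aw=b,\ w\in\mathbb K\Big\},$$

where $\mathcal Q$ is self-adjoint and positive semidefinite. As in [3], suppose that $\mathcal A^*\bar y=e$ and $b^T\bar y=1$ for some $\bar y$. The dual is then (Min) with $x=(\xi,y)$ and

$$h(x)=\tfrac12\langle\xi,\mathcal Q\xi\rangle+b^Ty,\qquad Z(x)=-\hat s-\mathcal A^*y-\mathcal Q\xi .$$

*Strict complementarity* means that some saddle point $(x^\star,w^\star)$ of $f_w(x)$ satisfies $w^\star+S^\star\in\operatorname{int}\mathbb K$, where $S^\star=\lambda_1(Z(x^\star))e-Z(x^\star)$ is the dual slack.

**Proposition 3.1.** *Suppose that (P) has a feasible point in $\operatorname{int}\mathbb K$.*

1. *The set $\mathcal O$ is nonempty, and B1 holds with $\gamma=2$.*
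2. *B2 holds if $\lambda_1(Z(x))$ has multiplicity at most $\ell$ for every $x\in\mathcal O$.*
3. *Under strict complementarity, B1 holds with $\gamma=1$.*

Part (3) is an error bound of a well-known type [20, 5]. We include a proof for the present setting.

*Proof.* Let $\mathcal N=\{(\xi,y):\mathcal Q\xi=0,\ \mathcal A^*y=(b^Ty)e\}$. Translation along $\mathcal N$ changes neither $f$ nor the differences between eigenvalues of $Z$.

Let $w^\circ$ be strictly feasible, so that $\operatorname{tr}w^\circ=1$. A recession direction $(\xi,y)$ of $f$ satisfies $\mathcal Q\xi=0$ and $\lambda_1(-\mathcal A^*y)\le-b^Ty=\langle-\mathcal A^*y,w^\circ\rangle$. Since $w^\circ\in\operatorname{int}\mathbb K$, this forces $(\xi,y)\in\mathcal N$. So $f$ has compact sublevel sets on $\mathcal N^\perp$, and (1) and (2) follow.

For (3), the constants in $O(\cdot)$ may depend on the problem. Let $c$ be the support idempotent of $w^\star$. Take $x\in\mathcal N^\perp$ with $f(x)\le f(x^0)+1$, and put $t=\lambda_1(Z(x))$ and $S=te-Z(x)$. Then

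$$\Delta:=f(x)-f_\star=\big(f_{w^\star}(x)-f_\star\big)+\langle S,w^\star\rangle,$$

and both terms are nonnegative. The function $f_{w^\star}$ is a convex quadratic with minimum $f_\star$, so $x$ is within $O(\sqrt\Delta)$ of its affine set of minimizers. By Lemma A.1(5),

$$\operatorname{dist}(S,\mathbb V(c,0))^2\le2\langle S^2,c\rangle\le2\Lambda_0\langle S,c\rangle=O(\Delta).$$

Hence $(x,t)$ is within $O(\sqrt\Delta)$ of a point of the affine space

$$\mathcal L=\{(x',t'):x'\in\arg\min f_{w^\star},\ t'e-Z(x')\in\mathbb V(c,0)\}.$$

The slack $t'e-Z(x')$ of that point has eigenvalues at least $-O(\sqrt\Delta)$.

The space $\mathcal L$ also contains $(x^\star,\lambda_1(Z(x^\star)))$, whose slack is positive definite in $\mathbb V(c,0)$. Moving a fraction $O(\sqrt\Delta)$ of the way towards it, we reach $(x'',t'')\in\mathcal L$ with slack in $\mathbb K$. Then $f(x'')\le h(x'')+t''=f_{w^\star}(x'')=f_\star$. Since $x$ ranges over a bounded set, $\|x-x''\|=O(\sqrt\Delta)$. $\square$

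Thus Theorem 2.1 applies to every strictly feasible program (P) that satisfies the multiplicity condition. The rate is linear under strict complementarity, and neither the primal nor the dual solution needs to be unique.

### 3.2. The role of the rank condition

**Proposition 3.2.** *Fix $p\ge1$, $m_L$ and $\kappa$. There are an instance of (Min) and a starting point with the following properties.*

1. *The function $h$ is quadratic, B1 holds with $\gamma=1$, and the largest eigenvalue has multiplicity $p+1$ at the unique solution.*
2. *Run Algorithm 2.1 with $\delta=0$, $\mathcal H_k=\mathcal I$ and, for $k\ge1$, the models*
$$\widehat{\mathcal W}^k=\operatorname{conv}\big(\mathcal W(c_k)\cup\{w^k\}\big),$$
*where $c_k$ is any idempotent of rank at most $p$ with $u^k\in\mathcal W(c_k)$. Then $f(\hat x^k)-f_\star\ge k^{-C}$ for some $C$ and all $k\ge2$.*

*Proof.* Let $\mathbb V=\mathbb R^{p+2}$ and $\mathbb E=\{(\xi,y)\in\mathbb R^{p+1}\times\mathbb R^2:\sum_i\xi_i=0\}$. For $\beta>0$, put

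$$f(\xi,y)=\tfrac12\|y\|^2+\max\{\xi_1,\dots,\xi_{p+1},\ \beta(y_1+y_2-\beta)\},\qquad x^0=(0,(3\beta,-\beta)).$$

The unique minimizer is $0$, with $f_\star=0$, and (1) is immediate.

Let $\eta_k$ be the last coordinate of $w^k$, so that $\eta_1=1$. The trial points satisfy $y_2^{k+1}=(\hat y_2^k-\beta\eta_{k+1})/2$. By induction, all centers and trial points have $y_2<0$. Thus the algorithm never stops, and

$$f(x^k)\ge\beta^2\eta_k^2/8\qquad(k\ge1).\tag{3.1}$$

It remains to bound $\eta_k$ from below.

Lemmas 2.1–2.3 apply with a single block. A direct computation gives $T_0=(4+6B)\beta^2$, where $B$ does not depend on $\beta$. Since $\|g^k\|^2\le2T_0$, we can fix $\beta$ so small that $\|g^k\|\le1/(8(p+1))$ for all $k$. From here on, $C$ may depend on $p$ and $\beta$.

By (2.8) and (2.11), $T_{k-1}-T_{k+1}\ge T_{k+1}^2/C$, and hence $T_k\le C/(k+1)$. We also have

$$\|g^k-g^{k-1}\|^2\le C(T_{k-1}-T_k).\tag{3.2}$$

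Indeed, if step $k-1$ is null, then $g^k-g^{k-1}=x^k-x^{k+1}$. Otherwise $g^k=x^k-x^{k+1}$ and $\|g^{k-1}\|^2\le\vartheta^{k-1}$. In both cases (2.9) gives (3.2).

Suppose that $\eta_k>0$, and write $w^{k+1}=(1-t)w^k+tv$ with $v\in\mathcal W(c_k)$ and $t\in[0,1]$. Then $z:=1-\eta_{k+1}/\eta_k\le t$. Since $\operatorname{rk}c_k\le p$, some $i\le p+1$ has $v_i=0$. The corresponding coordinate of $g^k$ is $g_i^k=w_i^{k+1}-(1-\eta_{k+1})/(p+1)$. If $z>0$, it follows that

$$g_i^{k-1}-g_i^k=tw_i^k+\frac{z\eta_k}{p+1}\ge z\Big(g_i^{k-1}+\frac1{p+1}\Big)\ge\frac z{2(p+1)}.$$

So in every case $z\le2(p+1)\|g^k-g^{k-1}\|\le1/2$. By (3.2), $\eta_{k+1}\ge\eta_k\exp(-C\sqrt{T_{k-1}-T_k})$.

The Cauchy–Schwarz inequality gives

$$\sum_{n\le k<2n}\sqrt{T_{k-1}-T_k}\le\sqrt{nT_{n-1}}\le C.$$

Summing over dyadic ranges yields $\eta_k\ge k^{-C}$. Each center $\hat x^k$ is one of $x^0,\dots,x^k$, so (3.1) completes the proof. $\square$

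With an exact oracle, the pruning in Rule II can always keep $u^{k+1}$. Proposition 3.2 with $p=\ell$ therefore shows that Theorem 2.1 fails for Rule II if multiplicity $\ell+1$ is allowed. With $p=\ell+1$, it shows failure for Rule I at multiplicity $\ell+2$.

## 4. CONCLUSION

Under B1 and the rank condition B2, we have turned the asymptotic guarantee of Chua and Lin into iteration bounds over all symmetric cones. One sufficiently accurate eigenvector per iteration gives the same order of worst-case bound as the exact proximal point method, including a linear rate under quadratic growth.

The rank condition is sharp for Rule II. We have not settled Rule I at multiplicity exactly $\ell+1$. Also, the lower bound is proved for models whose aggregate is $w^k$ itself, and not for the partial aggregate used in [3, 11].

## REFERENCES

[1] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

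[2] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 34:640–668, 2005.

[3] C. B. Chua and H. Lin. An inexact proximal bundle method with applications to convex conic programming. Manuscript.

[4] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM J. Optim.*, 33, 2023. arXiv:2105.07874.

[5] L. Ding and B. Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. *SIAM J. Optim.*, 33, 2023. arXiv:2008.07067.

[6] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[7] D. Garber. A randomized linearly convergent Frank–Wolfe-type method for smooth convex minimization over the spectrahedron. arXiv:2503.01441, 2025.

[8] D. Garber. Linear convergence of a Frank–Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

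[9] M. S. Gowda and J. Tao. The Cauchy interlacing theorem in simple Euclidean Jordan algebras and some consequences. *Linear Multilinear Algebra*, 59:65–86, 2011.

[10] C. Helmberg, M. L. Overton, and F. Rendl. The spectral bundle method with second-order information. *Optim. Methods Softw.*, 29:855–876, 2014.

[11] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 10:673–696, 2000.

[12] U. Hirzebruch. Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren. *Math. Ann.*, 186:65–69, 1970.

[13] K. C. Kiwiel. Efficiency of proximal bundle methods. *J. Optim. Theory Appl.*, 104:589–603, 2000.

[14] K. C. Kiwiel. A proximal bundle method with approximate subgradient linearizations. *SIAM J. Optim.*, 16:1007–1023, 2006.

[15] F.-Y. Liao, L. Ding, and Y. Zheng. An overview and comparison of spectral bundle methods for primal and dual semidefinite programs. arXiv:2307.07651, 2023.

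[16] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[17] H. Liu, Y. Huang, Y. Xiao, D. Ge, and Y. Ye. A unified framework for convex low-rank SDP. arXiv:2612.03751, 2026.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] A. Stathopoulos, Y. Saad, and K. Wu. Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods. *SIAM J. Sci. Comput.*, 19:227–245, 1998.

[20] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

## APPENDIX A. FACTS ON EUCLIDEAN JORDAN ALGEBRAS

Besides the spectral and Peirce decompositions, we use the following standard results.

- Each $P_y$ is self-adjoint, maps $\mathbb K$ into itself, and satisfies $\det(P_yv)=(\det y)^2\det v$. It is an automorphism of $\mathbb K$ when $y$ is invertible. The primitive idempotents have norm and trace one, and generate the extreme rays of $\mathbb K$. Inversion reverses the order on $\operatorname{int}\mathbb K$. See [6].
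- If $v\preceq v'$, then $\lambda_i(v)\le\lambda_i(v')$ for all $i$, by the min-max theorem [12]. Hence $|\lambda_i(v)-\lambda_i(v')|\le|v-v'|$ for all $v,v'$, and $\det$ is monotone on $\mathbb K$.
- (Interlacing [9].) If $\operatorname{rk}c=j$, the smallest eigenvalue of $P_cv$ in $\mathbb V(c,1)$ is at most $\lambda_j(v)$.

The last two results are usually stated for simple algebras. They extend to direct sums by counting, in each summand, the eigenvalues above a given level. Parts (1) and (2) of the next lemma are essentially [3, Proposition 3.3 and Theorem 3.1].

**Lemma A.1.** *Let $c$ be an idempotent and $u$ a primitive idempotent.*

1. *For every $y$, the element $P_yu$ is $\langle y^2,u\rangle$ times a primitive idempotent.*
2. *Let $s=\langle e-c,u\rangle$. If $s=0$, then $u\in\mathbb V(c,1)$. If $s>0$, then $a=s^{-1}P_{e-c}u$ is a primitive idempotent orthogonal to $c$, with $\langle a,u\rangle=s$ and $u\in\mathbb V(c+a,1)$.*
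3. *If $y\in\operatorname{int}\mathbb K$, then $D_{e-u}(y)=\langle y^{-1},u\rangle\det y$.*
4. *If $y\in\operatorname{int}\mathbb K$, then $u\preceq\langle y,u\rangle y^{-1}$.*
5. *For the Peirce decomposition of $v$ with respect to $c$, we have $P_c(v^2)\succeq(P_cv)^2$ and $\langle v^2,c\rangle=\|v_1\|^2+\frac12\|v_{1/2}\|^2$.*

*Proof.* (1) For invertible $y$, the map $P_y$ preserves extreme rays. The general case follows by continuity, since the primitive idempotents form a compact set. The factor is $\operatorname{tr}P_yu=\langle y^2,u\rangle$.

(2) Orthogonal elements of $\mathbb K$ have Jordan product zero, which settles the case $s=0$. If $s>0$, then $a\in\mathbb V(c,0)$ is a primitive idempotent by (1). As $P_{e-c}$ is an orthogonal projection, $\langle a,u\rangle=\|P_{e-c}u\|^2/s=s$. Hence $\langle e-c-a,u\rangle=0$, and the first case applies to $c+a$.

(3) By (1), for $t>0$,
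$$\det(y+tu)=\det y\cdot\det(e+tP_{y^{-1/2}}u)=(1+t\langle y^{-1},u\rangle)\det y .$$
Put $z=t^{-1/2}u+(e-u)$. Then $\det P_z(y+tu)=t^{-1}\det(y+tu)$, and $P_z(y+tu)\to u+P_{e-u}y$ as $t\to\infty$. The determinant of this limit is $D_{e-u}(y)$.

(4) The element $P_{y^{1/2}}u\in\mathbb K$ has trace $\langle y,u\rangle$, so $P_{y^{1/2}}u\preceq\langle y,u\rangle e$. Apply $P_{y^{-1/2}}$.

(5) The Peirce multiplication rules give $P_c(v^2)=v_1^2+P_c(v_{1/2}^2)\succeq v_1^2$. Moreover, $\langle v^2,c\rangle=\langle v,v\circ c\rangle=\langle v,v_1+\frac12v_{1/2}\rangle$. $\square$
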